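# The Price of Ellipsoidal Bias Certificates in Offline-to-Online Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased offline data can shorten exploration in a linear contextual bandit when the learner knows a set containing the offline-to-online parameter shift. Han et al. (2026) argued that a Euclidean ball is too coarse for this purpose and replaced it by an ellipsoid. We determine how much more can be gained by going beyond ellipsoids. Consider $d$ features, $K$ actions per round and oblivious contexts. Replacing a symmetric convex bias set by its best enclosing ellipsoid multiplies the minimax regret by a worst-case factor of $(d/K)^{1/6}$ when $K\le d$, and $\min\{d,\log K\}^{1/4}$ when $K>d$. Both rates are tight up to logarithms of the horizon. Thus ellipsoids are essentially lossless when $K$ is at least $d$ and polynomially bounded, and can lose polynomial factors on either side of this range. A given shape is lossless in all linear positions and for all $K$ exactly when its type-2 constant is polylogarithmic. With two or more offline sources, the worst-case factor jumps to $\Theta(\sqrt d)$ for every $K$.

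## 1 Introduction

Logs from an earlier environment can save a bandit algorithm much of its exploration. The parameter $\theta^\dagger$ that generated the logs may, however, differ from the online parameter $\theta_*$. Guarantees therefore rely on a *bias certificate*, a set known to contain $\theta_*-\theta^\dagger$.

The simplest certificate is a Euclidean ball. Han et al. (2026) observed that a ball ignores direction. They proposed the ellipsoid $\|\theta_*-\theta^\dagger\|_{M_{\rm bias}}\le\rho$, and proved regret upper bounds together with a lower bound for diagonal instances.

Knowledge about a shift need not be ellipsoidal. One may know a budget for each coefficient, a budget for the total absolute change, or that only one coefficient has changed. To use the ellipsoidal framework, one must enclose this knowledge in an ellipsoid. No improvement in the algorithm can restore the guarantee lost in that step. We therefore ask:

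> *How much regret is lost by insisting that a bias certificate be an ellipsoid?*

We make four contributions.

**The exact price:** We determine the worst-case loss for every $d$ and $K$, up to logarithms (Theorem 1). It first falls and then rises with $K$. Among convex certificates, the $\ell_1$ ball is extremal in both regimes.

**A lower bound for every certificate:** We bound the minimax regret on both sides using Kolmogorov widths, for every offline design (Theorem 2). When $d\le K\le T^{O(1)}$, the bounds match even for nonconvex certificates.

**The shapes that ellipsoids can replace:** The worst loss for a convex shape lies between two powers of its type-2 constant (Theorem 3).

**Several sources:** With two offline sources, the best ellipsoids can turn regret $\sqrt T$ into regret $\sqrt{dT}$. No larger order of loss is possible (Theorem 4).

## 2 Problem Setup

We use the model of Han et al. with unit norm bounds and, as in their diagonal lower bound, Gaussian noise. Throughout, $d,K\ge2$ and $T\ge d^2$. We write $B_p$ for the unit $\ell_p$ ball of $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive universal constants. The notation $a\lesssim b$ means $a\le Cb\log^CT$, and $a\approx b$ means $a\lesssim b\lesssim a$.

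**Assumption 1 (Online model).** The parameter $\theta_*\in B_2$ and the contexts $x_{t,a}\in B_2$, for $t\in[T]$ and $a\in[K]$, are fixed in advance. Contexts may repeat. In round $t$ the learner sees the current contexts, selects $a_t$ and receives $r_t=x_{t,a_t}^\top\theta_*+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta_*-x_{t,a_t}^\top\theta_*\Big).$$

**Assumption 2 (Offline model).** The learner first observes $y\sim\mathcal N(Z\theta^\dagger,I)$, where $\theta^\dagger\in B_2$ and $Z$ is a fixed design with rows in $B_2$. The eigenvalues of $Z^\top Z$ are $g_1\le\dots\le g_d$.

**Definition 1 (Certificate).** A certificate is a compact set $\mathcal B$ that spans $\mathbb R^d$ and satisfies $\lambda\mathcal B\subseteq\mathcal B$ for $|\lambda|\le1$. Its minimax regret is $\mathfrak R(Z,\mathcal B)=\inf_\pi\sup\mathbb E R_T$. The supremum is over instances with $\theta_*-\theta^\dagger\in\mathcal B$, and the policy $\pi$ knows $Z,\mathcal B,K,T$.

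**Definition 2 (Price).** For a certificate $\mathcal B\subseteq B_2$,
$$\operatorname{price}(Z,\mathcal B)=\inf_{\mathcal E\supseteq\mathcal B}\frac{1+\mathfrak R(Z,\mathcal E)}{1+\mathfrak R(Z,\mathcal B)},$$
where $\mathcal E$ ranges over ellipsoids centered at the origin.

**Remark 1.** The ellipsoid may be tuned to $Z$, $K$ and $T$, and it is used by a minimax policy. A lower bound on the price therefore limits every guarantee stated in terms of $(Z,M_{\rm bias},\rho)$, whatever the algorithm.

The Kolmogorov widths of $\mathcal B$ are
$$w_k(\mathcal B)=\min_{\dim E<k}\ \max_{v\in\mathcal B}\operatorname{dist}(v,E),$$
where $E$ is a linear subspace. They vanish for $k>d$. For an ellipsoid they are the semi-axes in decreasing order. For real $\kappa>0$, put
$$H=\min\{d,\lfloor\log_2K\rfloor\},\qquad H_\kappa=\min\{\max\{\kappa,1\},H\},\qquad F(\kappa)=\sqrt{\kappa H_\kappa T}.$$
Up to logarithms, $F(k)$ is the cost of learning $k$ directions online. With $1/0=\infty$, define
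$$R_{\rm noise}(Z)=\max_{k\in[d]}\min\Big\{F(k),\,T\sqrt{H_k/g_k}\Big\},$$
$$R_{\rm bias}(\mathcal B)=\max_{k\in[d]}\min\Big\{F(k),\,Tw_k(\mathcal B)\min\{1,\sqrt{K/k}\}\Big\}.$$

All our single-source upper bounds on the price use the following ellipsoid, which depends on $\mathcal B$ alone.

**Proposition 1 (Width ellipsoid).** Let $J=\lfloor\log_2d\rfloor+1$, and let $P_j$ be the orthogonal projection onto a subspace attaining $w_{2^j}(\mathcal B)$. Set
$$M=\frac1J\sum_{j=0}^{J-1}\frac{I-P_j}{w_{2^j}(\mathcal B)^2},\qquad \mathcal E_{\mathcal B}=\{v:\|v\|_M\le1\}.$$
Then $\mathcal B\subseteq\mathcal E_{\mathcal B}$, and
$$R_{\rm bias}(\mathcal E_{\mathcal B})\le2\sqrt J\,R_{\rm bias}(\mathcal B),\qquad \operatorname{tr}M^{-1}\le J^2\max_k k\,w_k(\mathcal B)^2.$$

## 3 Width-SupLin

To bound the price from above, we need a policy whose regret depends on the certificate only through its widths.

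**Parameters.** Let $\kappa$ solve $F(\kappa)=1+R_{\rm noise}(Z)+R_{\rm bias}(\mathcal B)$. Set
$$s=\kappa/T,\qquad k_0=\lfloor\kappa\rfloor+1,\qquad u=\lfloor\kappa/K\rfloor,\qquad \beta^2=C_0H_\kappa\log^3T,$$
where $C_0$ is a large universal constant. There are $L=\lceil\log_2T\rceil$ layers. Layer $\ell$ has accuracy $\epsilon_\ell=2^{-\ell}$ and probing rate $p_\ell=\min\{1,\sqrt s/\epsilon_\ell\}$.

**Offline estimates.** Let $\Pi$ project onto the eigenvectors of $Z^\top Z$ with index at least $k_0$. Their eigenvalues are positive by (1) below. With $\Gamma_{\rm off}=\Pi(Z^\top Z)^+$, we have
$$\bar\theta:=\Gamma_{\rm off}Z^\top y\sim\mathcal N(\Pi\theta^\dagger,\Gamma_{\rm off}).$$
Draw independent $\zeta_1,\dots,\zeta_L\sim\mathcal N(0,\Gamma_{\rm off})$, with average $\bar\zeta$, and put $\bar\theta_\ell=\bar\theta+\sqrt L(\zeta_\ell-\bar\zeta)$. These vectors are jointly Gaussian and uncorrelated. Hence they are independent, each with law $\mathcal N(\Pi\theta^\dagger,L\Gamma_{\rm off})$.

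**Layerwise regression.** Let $E$ be the sum of $\ker\Pi$ and a subspace attaining $w_{k_0}(\mathcal B)$. Let $\Sigma=P_E+sI$, where $P_E$ projects onto $E$. With sums over the current regression sample of layer $\ell$, define
$$A_\ell=\sum xx^\top,\qquad V_\ell=\Sigma^{-1}+A_\ell,\qquad \hat\theta_\ell=V_\ell^{-1}\Big(\Sigma^{-1}\bar\theta_\ell+\sum xr\Big).$$

**Bias correction.** When $K$ is small, it is cheaper to correct the bias of $\hat\theta_\ell$ than to widen every confidence interval. Each layer runs the $(2KT+1)^u$ predictors of Lemma 1 on the vectors
$$z_{t,a}=(2\beta/\epsilon_\ell)\,\Sigma^{-1/2}V_\ell^{-1}x_{t,a}.$$
A predictor with output $o_{t,a}$ defines an expert that predicts $x_{t,a}^\top\hat\theta_\ell+\epsilon_\ell o_{t,a}/2$. The forecaster of Lemma 2, with parameters $(\epsilon_\ell,p_\ell)$, combines the experts into forecasts $\hat\mu(a)$.

**Algorithm 1 (Width-SupLin).** In round $t$, set $\mathcal A=[K]$. For $\ell=1,\dots,L$:

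1. If some $a\in\mathcal A$ has $\beta\|x_{t,a}\|_{V_\ell^{-1}}>\epsilon_\ell/2$, play the first such action. Add the observation to the regression sample of layer $\ell$ and end the round.
2. Otherwise compute $\hat\mu(a)$ for $a\in\mathcal A$. With probability $p_\ell$, play a uniform action from $\mathcal A$, give the reward only to this layer's forecaster, and end the round.
3. Otherwise delete from $\mathcal A$ every $a$ with $\hat\mu(a)<\max_{a'\in\mathcal A}\hat\mu(a')-8\epsilon_\ell$.

If no layer ends the round, play any remaining action.

## 4 Main Results

**Theorem 1 (Price of ellipsoids).** Over all designs and all convex certificates $\mathcal B\subseteq B_2$,
$$\sup_{Z,\mathcal B}\operatorname{price}(Z,\mathcal B)\approx\begin{cases}(d/K)^{1/6},&K\le d,\\ \min\{d,\log K\}^{1/4},&K>d.\end{cases}$$
A multiple of $B_1$ attains these rates. Without convexity, the same statement holds with both exponents replaced by $1/2$, and a set of one-sparse shifts attains the rates.

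The upper bounds come from a result about individual certificates. It uses the following classical quantity.

**Definition 3 (Type-2 constant).** Let $\mathcal B$ be convex, and let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$. Then $\tau(\mathcal B)$ is the least $\tau$ such that
$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|_{\mathcal B}^2\le\tau^2\sum_i\|v_i\|_{\mathcal B}^2$$
for all finite families $(v_i)$, where the $\sigma_i$ are independent uniform signs.

The constant is invariant under invertible linear maps. It equals $1$ for ellipsoids and $\sqrt d$ for $B_1$. For an intersection of $n$ centered ellipsoids or symmetric slabs, it is well known to be $O(\sqrt{\log 2n})$.

**Theorem 2 (Bounds for every certificate).** For every design and certificate, Width-SupLin satisfies
$$\mathbb ER_T\le C\log^3T\,\big(1+R_{\rm noise}(Z)+R_{\rm bias}(\mathcal B)\big).$$
If $\mathcal B\subseteq B_2$, then
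$$\mathfrak R(Z,\mathcal B)\gtrsim R_{\rm noise}(Z)+R_{\rm bias}(\mathcal B)/P\qquad\text{and}\qquad\operatorname{price}(Z,\mathcal B)\lesssim P,$$
where $P$ is any applicable entry of the following table.

| Certificate | $K\le d$ | $K>d$ |
|---|---|---|
| arbitrary | $(d/K)^{1/2}$ | $H^{1/2}$ |
| convex | $(d/K)^{1/6}$ | $H^{1/4}$ |
| convex, with type-2 constant $\tau$ | $\tau^{1/2}$ | $\tau$ |

The first row gives the following formula immediately.

**Corollary 1 (Lossless range).** If $d\le K\le T^{O(1)}$, then every design and every certificate $\mathcal B\subseteq B_2$ satisfy $\operatorname{price}(Z,\mathcal B)\approx1$ and
$$1+\mathfrak R(Z,\mathcal B)\approx1+\max_{k\in[d]}\min\Big\{\sqrt{kT},\ T\big(w_k(\mathcal B)+g_k^{-1/2}\big)\Big\}.$$

**Remark 2.** A large width $w_k$ forces $\mathcal B$ to contain order $k$ well-separated shifts. With about $k$ actions, hiding one of them already creates a $k$-armed bandit. With fewer actions, the hardest instances use several problems in succession. With exponentially many actions, they use several at once. Both constructions need a signed sum of some number $m$ of shifts. An ellipsoid contains most such sums after division by order $\sqrt m$, whereas $B_1$ requires division by $m$. This explains why the price is not monotone in $K$.

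The type-2 constant is also necessary. For convex $\mathcal B$, let $\operatorname{price}_K^*(\mathcal B)$ be the supremum of $\operatorname{price}(Z,A\mathcal B)$ over designs $Z$ and invertible matrices $A$ with $A\mathcal B\subseteq B_2$.

**Theorem 3 (Which shapes ellipsoids can replace).** Let $T\ge d^3$. Every convex certificate satisfies
$$\tau(\mathcal B)^{1/3}\lesssim\operatorname{price}^*_2(\mathcal B)\lesssim\tau(\mathcal B)^{1/2},\qquad\sup_K\operatorname{price}^*_K(\mathcal B)\lesssim\tau(\mathcal B).$$

Thus a family of shapes has polylogarithmic price in all positions and for all $K$ if and only if its type-2 constants are polylogarithmic. In particular, coordinatewise budgets can be replaced by one ellipsoid at logarithmic cost. So can polynomially many ellipsoidal constraints on the same shift. By Theorem 1, the exponent $1/3$ is attained by $B_1$.

## 5 Several Offline Sources

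Now suppose there are $m$ independent offline data sets. Source $j$ has design $Z_j$, parameter $\theta_j^\dagger\in B_2$, and a convex certificate $\mathcal B_j\subseteq B_2$ containing $\theta_*-\theta_j^\dagger$. Define the price as in Definition 2, with the infimum taken jointly over ellipsoids $\mathcal E_j\supseteq\mathcal B_j$.

**Theorem 4 (Price with several sources).** For every $m\ge2$ and $K\ge2$, the supremum of the price lies between $c\sqrt d$ and $\sqrt d$. If $K\ge d$, there are two sources with minimax regret at most $C\sqrt T$ for which every pair of enclosing ellipsoids has minimax regret at least $c\sqrt{dT}$.

**Remark 3.** The lossless range of Corollary 1 disappears. Two $\ell_1$ certificates in different bases can have a very small intersection, although their enclosing ellipsoids always share many long directions.

## 6 Related Work

Cheung and Lyu (2024) study biased offline data in multi-armed bandits with armwise budgets. Zhou et al. (2026) give upper bounds for linear bandits under a Euclidean certificate, and a lower bound with budgets along the eigenvectors of the offline Gram matrix. Chandak et al. (2026) study offline coverage for a fixed action set through Gaussian widths. The closest work is Han et al. (2026), who ask for non-diagonal lower bounds. Theorem 2 supplies such bounds in the contextual model. Our main subject, the cost of the certificate's shape, is not addressed in these papers.

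The question has a counterpart in estimation, where linear methods are nearly optimal over suitably regular sets (Donoho et al., 1990). Neykov (2025) uses widths and type 2 in that setting. Zhang (2013) and Nikolov et al. (2013) obtain lower bounds from restricted invertibility, in regression and privacy respectively. The geometric step in Theorem 3 is a duality argument in the spirit of weak type 2 (Milman and Pisier, 1986).

Our bandit tools also have precedents. The layers come from Auer (2002) and Chu et al. (2011). The hard instances combine successive problems, as in Abe and Long (1999), with product action sets (Lattimore and Szepesvári, 2020, Chapter 24). Experts indexed by mistake sequences go back to Ben-David et al. (2009), and Jin (2026) uses them to repair a shared ridge estimate under adaptive contexts. Our forecaster is a form of defensive forecasting (Vovk et al., 2005). Lemma 6 uses the method of Bubeck et al. (2012) for linear bandits with experts.

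## 7 Conclusion

With one offline source and $d\le K\le T^{O(1)}$, no bias set improves on the best ellipsoid by more than logarithmic factors. Outside that range, or with two sources, polynomial improvements exist, and we have determined their largest size.

The results concern minimax regret over oblivious contexts in the Euclidean ball. They do not cover a prescribed action set or adaptive contexts, for which even the purely online rate changes (Jin, 2026). Our policies are not computationally efficient in general.

## A Proof of Proposition 1

The term $j=0$ makes $M$ positive definite. For $v\in\mathcal B$, each term contributes at most $1/J$ to $v^\top Mv$, so $\mathcal B\subseteq\mathcal E_{\mathcal B}$.

Every $v\in\mathcal E_{\mathcal B}$ satisfies $\|(I-P_j)v\|\le\sqrt J\,w_{2^j}(\mathcal B)$. Hence, for $2^j\le k<2^{j+1}$,
$$w_k(\mathcal E_{\mathcal B})\le\sqrt J\,w_{2^j}(\mathcal B).$$
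Since $F(k)\le2F(2^j)$, the bound on $R_{\rm bias}$ follows. Finally,
$$\operatorname{tr}M^{-1}=\sum_kw_k(\mathcal E_{\mathcal B})^2\le J\sum_j2^jw_{2^j}(\mathcal B)^2\le J^2\max_kk\,w_k(\mathcal B)^2.\qquad∎$$

## B Technical Lemmas

Let $\operatorname{gw}(\mathcal B)=\mathbb E\max_{v\in\mathcal B}\gamma^\top v$, where $\gamma\sim\mathcal N(0,I)$. We use six published facts.

- **(F1) Restricted invertibility** (Spielman and Srivastava, 2012, with $\epsilon=1/2$). For an orthogonal projection $P$ of rank $r$ on $\mathbb R^k$, there is a set of at least $\lfloor r/4\rfloor$ coordinates such that $\|Pa\|^2\ge\frac r{4k}\|a\|^2$ for all $a$ supported on it.
- **(F2) Sudakov's inequality** (Pisier, 1989, Chapter 5). The set $\mathcal B$ can be covered by at most $\exp(C\operatorname{gw}(\mathcal B)^2/r^2)$ Euclidean balls of radius $r$.
- **(F3) Pisier's inequality** (Pisier, 1989, Chapter 2). Let $X$ be a $d$-dimensional normed space and let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussians. The map $f\mapsto\sum_i\gamma_i\mathbb E[\gamma_if]$ has norm at most $C\log 2d$ on $L_2(X)$.
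- **(F4) Kiefer–Wolfowitz** (Lattimore and Szepesvári, 2020, Chapter 21). A finite set whose span has dimension at most $D$ carries a distribution whose second-moment matrix $Q$ is invertible on that span and satisfies $x^\top Q^+x\le D$ on the set.
- **(F5) John's theorem** (Ball, 1997). For a symmetric convex body $\mathcal B$, some centered ellipsoid satisfies $\mathcal B\subseteq\mathcal E\subseteq\sqrt d\,\mathcal B$.
- **(F6) Kashin's theorem** (Ball, 1997). Some orthogonal matrix $O$ satisfies $B_1\cap OB_1\subseteq(C/\sqrt d)B_2$.

**Lemma 1 (Perceptron predictors).** Suppose at most $K$ vectors $z_{t,a}\in B_2$ are revealed in each of at most $T$ rounds. For each integer $u\ge0$, there are $(2KT+1)^u$ online predictors with the following property. For every sequence and every $\phi$ with $\|\phi\|^2<u+1$, one predictor is within $1$ of $z_{t,a}^\top\phi$ for all $t,a$.

*Proof.* Index the predictors by lists of $u$ entries, each blank or a triple $(t,a,\pm)$. A predictor starts at $\hat\phi=0$. In round $t$ it adds $\pm z_{t,a}$ for each listed triple whose vector is revealed in that round. It then outputs $z_{t,a}^\top\hat\phi$ for every $a$.

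Given $\phi$, build a list as follows. While a current vector has $|z_{t,a}^\top(\phi-\hat\phi)|>1$, update with that vector and the sign of the error. Each update reduces $\|\phi-\hat\phi\|^2$ by more than $1$, so there are at most $u$ updates. ∎

**Lemma 2 (Forecasting from probes).** Let $\epsilon,p\in(0,1]$. Each round presents at most $K$ actions, with unknown means $\mu(a)$ and predictions $f_e(a)$ from $N$ experts. These may depend on the past. A forecaster announces values $\hat\mu(a)$. Then, with probability $p$, it probes a uniform action $a$ and observes $r\sim\mathcal N(\mu(a),1)$.

Call a round a *mistake* if $\max_a|\hat\mu(a)-\mu(a)|>4\epsilon$, and let $n_{\rm err}$ count the mistakes. Let $\mathcal G$ be the event that some expert is within $\epsilon$ of every mean in every round. There is a forecaster with
$$\mathbb E[n_{\rm err}\mathbf 1_{\mathcal G}]\le\frac{48K\log N}{p\epsilon^2}.$$

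*Proof.* Let $\psi(x)=\frac14\operatorname{sign}(x)\min\{(|x|-2\epsilon)_+,\epsilon\}$, and start with weights $\pi_e=1/N$. By the intermediate value theorem, we can choose $\hat\mu(a)$ so that
$$\sum_e\pi_e\,\psi(f_e(a)-\hat\mu(a))=0.$$
After probing $a$, multiply $\pi_e$ by $1+\psi(f_e(a)-\hat\mu(a))\operatorname{sign}(r-\hat\mu(a))$. The weights remain positive and sum to one. If $N=1$, the forecast is within $2\epsilon$ of the expert, so there are no mistakes on $\mathcal G$. Assume $N\ge2$.

Fix an expert $e$ that is within $\epsilon$ of all current means. Suppose $a$ is probed and $b=|\psi(f_e(a)-\hat\mu(a))|>0$. Then $\mu(a)-\hat\mu(a)$ has the sign of $f_e(a)-\hat\mu(a)$ and magnitude at least $\epsilon$. The multiplier is therefore $1+bS$, where $S\in\{\pm1\}$ and
$$\mathbb ES\ge\mathbb P(|\mathcal N(0,1)|\le\epsilon)\ge\epsilon/2\ge2b.$$
It follows that
$$\mathbb E\frac1{1+bS}=\frac{1-b\,\mathbb ES}{1-b^2}\le1-b^2.$$

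In a mistake round, some action has $b=\epsilon/4$, and it is probed with probability at least $p/K$. Put $\nu=p\epsilon^2/(16K)$. Then the process
$$\pi_e^{-1}\exp(\nu\cdot\text{mistakes so far})\,\mathbf 1\{e\text{ has been accurate so far}\}$$
is a supermartingale starting at $N$. Using $\pi_e\le1$ and summing over $e$ gives $\mathbb E[\exp(\nu n_{\rm err})\mathbf 1_{\mathcal G}]\le N^2$. By Jensen's inequality, $\nu\,\mathbb E[n_{\rm err}\mathbf 1_{\mathcal G}]\le\log(N^2+1)\le3\log N$. ∎

For a positive semidefinite matrix $\Gamma$, let $\|\Gamma\|_{(H)}$ be the sum of its $H$ largest eigenvalues. This quantity is subadditive.

**Lemma 3 (Gaussian maxima).** Let $\xi\sim\mathcal N(0,\Gamma)$ in $\mathbb R^d$, and fix $K$ unit vectors $y_a$. With probability at least $1-\delta$,
$$\max_a(y_a^\top\xi)^2\le C\|\Gamma\|_{(H)}\log(2d/\delta).$$

*Proof.* Write $\xi=\xi'+\xi''$, where $\xi'$ is the component in the top $H$ eigendirections. A union bound over these directions gives $\|\xi'\|^2\le2\|\Gamma\|_{(H)}\log(4d/\delta)$ with probability at least $1-\delta/2$.

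If $H=d$, then $\xi''=0$. Otherwise $K<2^{H+1}$, and each $y_a^\top\xi''$ has variance at most $\|\Gamma\|_{(H)}/H$. A union bound over $a$ finishes the proof. ∎

**Lemma 4 (Separated shifts).** Let $k\in[d]$ and $k'=\max\{1,\lfloor k/8\rfloor\}$, so that $k'\ge k/15$. There is a matrix $V$ with $k'$ columns, all in $\mathcal B$, such that $\|Va\|\ge\frac14w_k(\mathcal B)\|a\|$ for all $a$.

*Proof.* Choose $v_1,\dots,v_k\in\mathcal B$ spanning a parallelepiped of maximal $k$-dimensional volume. Each is at distance at least $w_k$ from the span of the others, since otherwise an exchange would increase the volume. If $k<8$, take $v_1$.

Otherwise, let $Q$ be their Gram matrix. The distance bound says $(Q^{-1})_{jj}\le w_k^{-2}$, so $\operatorname{tr}Q^{-1}\le kw_k^{-2}$. Hence $Q\succeq\frac12w_k^2P$ for a spectral projection $P$ of rank at least $k/2$. Fact (F1) gives $\lfloor k/8\rfloor$ coordinates on which $a^\top Qa\ge w_k^2\|a\|^2/16$. ∎

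**Lemma 5 (Hard instances).** Let $b,h,q$ be positive integers with $(2q)^h\le K$ and $n=bhq\le d$. Let $U$ have columns $U_{ij}$, for $i\in[bh]$ and $j\in[q]$, and satisfy $\|Ua\|\ge\|a\|$ for all $a$. For $\omega=(\sigma_i,J_i)_i\in(\{\pm1\}\times[q])^{bh}$, let the online parameter be
$$\theta_\omega=\delta\sum_i\sigma_iU_{iJ_i}.$$
These parameters need not all lie in $B_2$. Suppose the offline data have law $\mathcal N(Y\theta_\omega,I)$, where $\|YU_{ij}\|^2\le g$, and suppose $0<\delta\le\frac14(T/n+g)^{-1/2}$.

Then there are contexts such that, for every policy and every set $\Omega$ containing at least three quarters of the indices $\omega$,
$$\max_{\omega\in\Omega}\mathbb E_\omega R_T\ge\delta\sqrt h\,T/8.$$

*Proof.* Split $[bh]$ into $b$ groups of size $h$, and give each group a phase of $T_0=\lfloor T/b\rfloor$ rounds. In the phase of group $G$, offer the $(2q)^h$ vectors
$$h^{-1/2}\,U(U^\top U)^{-1}\sum_{i\in G}s_ie_{ij_i},\qquad s_i\in\{\pm1\},\ j_i\in[q].$$
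They lie in $B_2$. In leftover rounds, offer only zero. With $\Delta=\delta/\sqrt h$, the displayed action has mean $\Delta\sum_{i\in G}\sigma_is_i\mathbf 1\{j_i=J_i\}$. The optimal total reward is thus $\mathrm{OPT}=bhT_0\Delta\ge\delta\sqrt h\,T/2$.

Fix $i$ and all other coordinates of $\omega$. Let $\mathbb P_{\sigma,j}$ be the law when $(\sigma_i,J_i)=(\sigma,j)$. Let $\mathbb P_0$ be the law when the $i$th term of $\theta_\omega$ is deleted. Let $N_j$ count the rounds of the phase containing $i$ in which the policy chooses $j_i=j$. Let $S_j\in[-T_0,T_0]$ be the sum of $s_i$ over those rounds. Index $i$ contributes $\Delta\sigma S_j$ to the total mean reward.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\sigma,j})\le\frac12(\Delta^2\mathbb E_0N_j+\delta^2g)$. By Pinsker's inequality,
$$\mathbb E_{\sigma,j}[\sigma S_j]\le\sigma\,\mathbb E_0S_j+T_0\sqrt{\Delta^2\mathbb E_0N_j+\delta^2g}.$$
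Average over $(\sigma,j)$. The first term vanishes. Since $\sum_jN_j=T_0$, concavity bounds the second by $T_0\delta\sqrt{T/n+g}\le T_0/4$.

Summing over $i$, the regret averaged over $\omega$ is at least $\frac34\mathrm{OPT}$. Regret always lies in $[0,2\,\mathrm{OPT}]$, so indices outside $\Omega$ contribute at most $\frac12\mathrm{OPT}$ to this average. Some $\omega\in\Omega$ therefore has expected regret at least $\frac14\mathrm{OPT}$. ∎

## C Proof of Theorem 2

### C.1 Upper bound

**Consequences of the parameter choice.** Since $F(\kappa)\le3F(d)$, we have $\kappa\le9d$. For $k_0\le k\le d$, the value $F(k)$ exceeds both $R_{\rm noise}$ and $R_{\rm bias}$. The second entry of each defining minimum is therefore at most $F(\kappa)=T\sqrt{sH_\kappa}$. Also $\max\{1,k_0/K\}\le u+1$. Hence
$$g_k^{-1}\le sH_\kappa/H_k\quad(k_0\le k\le d),\qquad w_{k_0}^2\le sH_\kappa(u+1).\tag{1}$$
For $i\le H$, the $i$th largest eigenvalue of $\Gamma_{\rm off}$ is thus at most $sH_\kappa/i$, and
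$$\|\Gamma_{\rm off}\|_{(H)}\le sH_\kappa\log(ed).\tag{2}$$

Let $v=\theta_*-\Pi\theta^\dagger$. It has norm at most $2$ and differs from $\theta_*-\theta^\dagger$ by an element of $E$. Therefore
$$\|v\|_{\Sigma^{-1}}^2\le4+w_{k_0}^2/s<\beta^2(u+1).\tag{3}$$

We have $\dim E\le2\kappa$ and $\operatorname{tr}A_\ell\le T$. For positive semidefinite matrices, $\log\det(I+X+X')\le\log\det(I+X)+\operatorname{tr}X'$. Taking $X=A_\ell^{1/2}P_EA_\ell^{1/2}$ and $X'=sA_\ell$ gives
$$\log\det(I+\Sigma A_\ell)\le\Lambda:=2\kappa\log(1+T)+\kappa.\tag{4}$$

**Each layer has an accurate expert.** Give each layer its own independent sequence of reward noises, used when that layer ends the round. This does not change the law of the interaction.

Condition on the offline estimates, coins and noises of the layers before $\ell$. They determine which rounds reach layer $\ell$, and with which action sets. Step 1 does not use the layer's own rewards or $\bar\theta_\ell$. Its entire regression design is therefore deterministic under this conditioning.

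At any fixed round,
$$\theta_*-\hat\theta_\ell=V_\ell^{-1}\Sigma^{-1}v-V_\ell^{-1/2}\xi,\qquad \xi=V_\ell^{-1/2}\Big(\Sigma^{-1}(\bar\theta_\ell-\Pi\theta^\dagger)+\sum x\eta\Big).$$
Conditionally, $\xi$ is centered Gaussian with covariance
$$\Gamma=L\,B\Gamma_{\rm off}B^\top+V_\ell^{-1/2}A_\ell V_\ell^{-1/2},\qquad B=V_\ell^{-1/2}\Sigma^{-1}.$$
Here $B^\top B\preceq\Sigma^{-1}\preceq I/s$. The second summand has eigenvalues $\lambda/(1+\lambda)\le\min\{1,\log(1+\lambda)\}$, where $\lambda$ ranges over the eigenvalues of $\Sigma A_\ell$. By (2) and (4),
$$\|\Gamma\|_{(H)}\le LH_\kappa\log(ed)+\min\{H,\Lambda\}\le CH_\kappa\log^2T.$$
Apply Lemma 3 with $\delta=1/(LT^2)$ and take a union bound. With probability at least $1-1/T$, all rounds, layers and actions satisfy
$$|x_{t,a}^\top V_\ell^{-1/2}\xi|\le\beta\|x_{t,a}\|_{V_\ell^{-1}}.$$
The complementary event contributes at most $2$ to the expected regret.

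Whenever Step 2 is reached, the right side is at most $\epsilon_\ell/2$ on $\mathcal A$. Also $\|z_{t,a}\|\le1$ there, because $\Sigma^{-1}\preceq V_\ell$. With $\phi=\Sigma^{-1/2}v/\beta$,
$$x_{t,a}^\top V_\ell^{-1}\Sigma^{-1}v=(\epsilon_\ell/2)\,z_{t,a}^\top\phi.$$
By (3) and Lemma 1, on the event above every layer has an expert that is always within $\epsilon_\ell$ of the means.

**Summing the regret.** Suppose a round reaches layer $\ell$ with no mistake in an earlier layer. By induction on Step 3, $\mathcal A$ contains an optimal action, and all its actions have gap at most $16\epsilon_{\ell-1}=32\epsilon_\ell$. For $\ell=1$, this holds because gaps are at most $2$.

Charge each round to the first layer at which it ends or is a mistake. A round charged to layer $\ell$ costs at most $32\epsilon_\ell$. Uncharged rounds cost at most $16\epsilon_LT\le16$ in total.

If $p_\ell=1$, then layer $\ell$ costs at most $32T\sqrt s\le32F(\kappa)$. Otherwise there are three contributions.

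- *Regression rounds.* Each multiplies $\det V_\ell$ by at least $1+\epsilon_\ell^2/(4\beta^2)$. By (4), their number is at most $\min\{T,8\beta^2\Lambda/\epsilon_\ell^2\}$. They cost at most $32\beta\sqrt{8\Lambda T}\le CF(\kappa)\log^2T$.
- *Probes.* Their expected cost is at most $32\epsilon_\ell p_\ell T=32\sqrt{\kappa T}$.
- *Mistakes.* If $u\ge1$, then $K\le\kappa\le9d$. So $N=(2KT+1)^u$ always satisfies $K\log N\le C\kappa\log T$. By Lemma 2, the expected cost on the event above is at most $C\kappa\log T/\sqrt s=C\sqrt{\kappa T}\log T$.

Summing over the layers gives $\mathbb ER_T\le CF(\kappa)\log^3T$.

### C.2 Lower bound

**Offline noise.** Fix $k\in[d]$. Apply Lemma 5 with $q=1$, $h=H_k$ and $b=\lfloor k/h\rfloor$, so that $k/2\le n\le k$. Let $U$ consist of orthonormal eigenvectors for $g_1,\dots,g_n$. Take $\theta^\dagger=\theta_\omega$, $Y=Z$, $g=g_k$ and $\delta=\frac14(T/n+g_k)^{-1/2}$.

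All these instances are admissible, since the shift is zero and $\|\theta_\omega\|=\delta\sqrt n\le d/\sqrt T\le1$. Maximizing over $k$ gives $\mathfrak R(Z,\mathcal B)\ge cR_{\rm noise}(Z)$.

**Bias.** Let $\alpha(m)$ be any number such that
$$\mathbb P\Big(\sum_{i=1}^m\sigma_iv_i\in\alpha(m)\mathcal B\Big)\ge\frac34\quad\text{for all }v_1,\dots,v_m\in\mathcal B.$$
We may always take $\alpha(1)=1$. For convex $\mathcal B$ we may take $\alpha(m)=m$ or, by Markov's inequality, $\alpha(m)=2\tau\sqrt m$.

Let $k$ attain $R_{\rm bias}(\mathcal B)$, and take $k'$ and $V$ from Lemma 4. Suppose $n=bhq\le k'$ and $(2q)^h\le K$. Apply Lemma 5 to $n$ columns of $4V/w_k$, with $\theta^\dagger=0$, $Y=0$, $g=0$ and
$$\delta=\tfrac14\min\big\{\sqrt{n/T},\ w_k/\alpha(bh)\big\}.$$
At least three quarters of the $\theta_\omega$ lie in $\mathcal B\subseteq B_2$ and are admissible. Hence
$$\mathfrak R(Z,\mathcal B)\ge\frac1{32}\min\Big\{\sqrt{nhT},\ \frac{Tw_k\sqrt h}{\alpha(bh)}\Big\}.\tag{5}$$

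*Case 1: $K\le d$.* Take $h=1$, $q=\min\{k',\lfloor K/2\rfloor\}$ and $m=\lfloor k'/q\rfloor$. Up to universal constants, $mq$ equals $k$ and $m$ equals $\max\{1,k/K\}$. Since $H\lesssim1$,
$$R_{\rm bias}\lesssim\min\big\{\sqrt{mqT},\ Tw_k/\sqrt m\big\}.$$
For every $b\in[m]$, inequality (5) now gives
$$\mathfrak R\gtrsim R_{\rm bias}\min\big\{\sqrt{b/m},\ \sqrt m/\alpha(b)\big\}.$$
The three rows of the table follow from $m\le Cd/K$ and these choices:

- For any certificate, $b=1$ gives the factor $m^{-1/2}$.
- For a convex certificate, $b=\lceil m^{2/3}\rceil$ gives at least $m^{-1/6}/2$.
- For type-2 constant $\tau$, $b=\lceil m/\tau\rceil$ gives at least $(8\tau)^{-1/2}$. Here we use $\alpha(1)=1$ if $b=1$, and $b\le2m/\tau$ otherwise.

*Case 2: $K>d$.* Let $m=\min\{k',\max\{1,\lfloor H/\log_2d\rfloor\}\}$. Then $H_k\lesssim m\le H$, so $R_{\rm bias}\lesssim\min\{\sqrt{kmT},Tw_k\}$.

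For $h\in[m]$, take $b=1$ and $q=\lfloor k'/h\rfloor$. Then $n\ge k'/2$ and $(2q)^h\le d^h\le K$. By (5),
$$\mathfrak R\gtrsim R_{\rm bias}\min\big\{\sqrt{h/m},\ \sqrt h/\alpha(h)\big\}.$$
The choices $h=1$, $h=\lceil\sqrt m\rceil$ and $h=m$ give the three rows.

**Price.** Apply the upper bound to $\mathcal E_{\mathcal B}$, then Proposition 1, then the lower bound:
$$1+\mathfrak R(Z,\mathcal E_{\mathcal B})\lesssim1+R_{\rm noise}(Z)+R_{\rm bias}(\mathcal B)\lesssim P\,\big(1+\mathfrak R(Z,\mathcal B)\big).\qquad∎$$

## D Proof of Theorem 1

The upper bounds are in Theorem 2. For the lower bounds, let $\mathcal B\subseteq B_2$ and let $\mathcal E\supseteq\mathcal B$ be any ellipsoid. Truncating its semi-axes at $1$ gives an ellipsoid inside $\mathcal E\cap B_2$ whose widths are at least those of $\mathcal B$. Theorem 2 with $\tau=1$ therefore yields
$$\mathfrak R(Z,\mathcal E)\gtrsim R_{\rm bias}(\mathcal B).\tag{6}$$

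It remains to beat this value with a policy that knows $\mathcal B$. Let $Z_0$ be the design that repeats each coordinate vector $dT^2$ times. Its least-squares estimate satisfies $\mathbb E\|\hat\theta-\theta^\dagger\|\le1/T$.

**Lemma 6 (Using a cover).** Suppose $N$ balls of radius $r$ cover $\mathcal B$, and let $D=\min\{K,d\}$. For every integer $u\ge0$,
$$\mathfrak R(Z_0,\mathcal B)\le2+\frac{4rT}{\sqrt{u+1}}+9\sqrt{DT\big(\log N+u\log(2KT+1)\big)}.$$

*Proof.* Let $\epsilon=2r/\sqrt{u+1}$. Form one expert for each ball center $v_0$ and each predictor of Lemma 1, run on the contexts. The expert recommends an action maximizing $x_{t,a}^\top(\hat\theta+v_0)+\epsilon o_{t,a}$.

Apply Lemma 1 with $\phi=(\theta_*-\theta^\dagger-v_0)/\epsilon$, where $v_0$ is the center nearest to the shift. Some expert predicts all means within $\epsilon+\|\hat\theta-\theta^\dagger\|$. Its index depends only on the instance, and its expected regret is at most $2\epsilon T+2$.

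Let $N'=N(2KT+1)^u$ and $\lambda=\sqrt{\log N'/(DT)}$. If $N'=1$, follow the only expert. If $\lambda D>1/2$, the claimed bound exceeds $2T$. Otherwise, condition on $\hat\theta$ and run exponential weights with rate $\lambda$.

With probability $\lambda D$, sample from the distribution in (F4) for the current contexts. Otherwise follow an expert drawn from the weights. Let $Q$ be the second-moment matrix of the played context, and let $x_e$ be the context recommended by expert $e$. Update the weights with the unbiased estimates $\hat r_e=r_t\,x_e^\top Q^+x_{t,a_t}$.

The number $z=\lambda x_e^\top Q^+x_{t,a_t}$ lies in $[-1,1]$. For $|\mu|\le1$, we have $\exp(z\mu+z^2/2)\le1+z\mu+3z^2$. Conditionally on the past, therefore,
$$\mathbb E\exp(\lambda\hat r_e)\le1+\lambda x_e^\top\theta_*+3\lambda^2x_e^\top Q^+x_e.$$
The weighted average of $x_e^\top Q^+x_e$ is at most $D/(1-\lambda D)\le2D$. Telescoping the logarithm of the total weight bounds the expected regret to any fixed expert by
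$$\frac{\log N'}{\lambda}+6\lambda DT+2\lambda DT=9\sqrt{DT\log N'},$$
where $2\lambda DT$ pays for exploration. ∎

Take $r=\operatorname{gw}(\mathcal B)/\sqrt j$ in (F2), for an integer $j\ge1$. Lemma 6 with $u=j$ and with $u=0$ gives, respectively,
$$1+\mathfrak R(Z_0,\mathcal B)\lesssim\sqrt{KTj}+T\operatorname{gw}(\mathcal B)/j\qquad(K\le d),\tag{7}$$
$$1+\mathfrak R(Z_0,\mathcal B)\lesssim\sqrt{dTj}+T\operatorname{gw}(\mathcal B)/\sqrt j\qquad(\text{all }K).\tag{8}$$

Now let $\mathcal B=\rho B_1$, so that $\operatorname{gw}(\mathcal B)\le\rho\sqrt{2\log2d}$. Since $\sum_i\operatorname{dist}(e_i,E)^2=d-\dim E$ for every subspace $E$,
$$w_k(\rho B_1)\ge\rho\sqrt{1-(k-1)/d}.\tag{9}$$
We use this with $k=\lfloor d/2\rfloor+1$.

*Case 1: $K\le d$.* Take $\rho=d/\sqrt{KT}\le1$. Then $R_{\rm bias}\ge c\sqrt{dT}$. With $j=\lceil(d/K)^{2/3}\rceil$, inequality (7) gives
$$1+\mathfrak R(Z_0,\mathcal B)\lesssim\sqrt{dT}\,(K/d)^{1/6}.$$
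By (6), the price is $\gtrsim(d/K)^{1/6}$.

*Case 2: $K>d$.* Take $\rho=\sqrt{dH/T}\le1$. Then $R_{\rm bias}\ge c\sqrt{dHT}$. With $j=\lceil\sqrt H\rceil$, inequality (8) gives
$$1+\mathfrak R(Z_0,\mathcal B)\lesssim\sqrt{dT}\,H^{1/4}.$$
By (6), the price is $\gtrsim H^{1/4}$.

For the nonconvex statement, take $\mathcal B=\bigcup_i[-\rho e_i,\rho e_i]$ with the same values of $\rho$. It has the same widths as $\rho B_1$, and $d(2T+1)$ balls of radius $1/T$ cover it. Lemma 6 with $u=0$ gives $1+\mathfrak R(Z_0,\mathcal B)\lesssim\sqrt{\min\{K,d\}T}$. The two ratios become $(d/K)^{1/2}$ and $H^{1/2}$. ∎

## E Proof of Theorem 3

The upper bounds follow from Theorem 2 and the linear invariance of $\tau=\tau(\mathcal B)$. For the lower bound, we find a position in which a Kolmogorov width is large compared with the Gaussian width.

Choose $v_1,\dots,v_n$ with $\sum_i\|v_i\|_{\mathcal B}^2=1$ and $\mathbb E\|\sum_i\sigma_iv_i\|_{\mathcal B}^2\ge\tau^2/4$. Write independent standard Gaussians as $\gamma_i=\sigma_i|\gamma_i|$. Jensen's inequality gives
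$$\mathbb E\Big\|\sum_i\gamma_iv_i\Big\|_{\mathcal B}^2\ge\frac2\pi\cdot\frac{\tau^2}4\ge\frac{\tau^2}9.$$
Let $X^*$ be the dual space, with norm $\|\cdot\|_*$. By duality, some $f$ of unit norm in $L_2(X^*)$ satisfies $\mathbb E[f^\top\sum_i\gamma_iv_i]\ge\tau/3$. Put $f_i=\mathbb E[\gamma_if]$. Using (F3) for the second inequality,
$$\sum_if_i^\top v_i\ge\tau/3,\qquad\mathbb E\Big\|\sum_i\gamma_if_i\Big\|_*\le C\log2d.$$

Let $A=(\sum_if_if_i^\top+\varepsilon I)^{1/2}$ and $\mathcal C=A\mathcal B$. As $\varepsilon\downarrow0$, the quantity $\operatorname{gw}(\mathcal C)=\mathbb E\|A\gamma\|_*$ tends to $\mathbb E\|\sum_i\gamma_if_i\|_*$. Fix $\varepsilon>0$ so small that $\operatorname{gw}(\mathcal C)\lesssim1$.

Let $M$ be the matrix of Proposition 1 for $\mathcal C$. We have $\|Av\|_M\le\|v\|_{\mathcal B}$ and $\sum_iA^{-1}f_if_i^\top A^{-1}\preceq I$. By Cauchy–Schwarz,
$$\frac\tau3\le\sum_i\|A^{-1}f_i\|_{M^{-1}}\|Av_i\|_M\le\sqrt{\operatorname{tr}M^{-1}}\le J\max_k\sqrt k\,w_k(\mathcal C).$$
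A maximizing $k$ therefore satisfies
$$\tau\operatorname{gw}(\mathcal C)\lesssim\sqrt k\,w_k(\mathcal C).\tag{10}$$
Since $\operatorname{gw}(\mathcal C)\ge\sqrt{2/\pi}\,w_1(\mathcal C)$, this also shows $\tau\lesssim\sqrt k$.

Inequality (10) is scale invariant, so rescale $\mathcal C$ to have $w_k=k/\sqrt T$. Then $w_1\le\sqrt k\,w_k\le1$ because $T\ge d^3$, and so $\mathcal C\subseteq B_2$. For $K=2$, we have $R_{\rm bias}(\mathcal C)\ge\sqrt{kT}$.

Take $j=\lceil k\tau^{-2/3}\rceil\lesssim k\tau^{-2/3}$ in (7). By (10),
$$1+\mathfrak R(Z_0,\mathcal C)\lesssim\sqrt{Tj}+\frac{k^{3/2}\sqrt T}{\tau j}\lesssim\frac{\sqrt{kT}}{\tau^{1/3}}.$$
Together with (6), this gives $\operatorname{price}(Z_0,\mathcal C)\gtrsim\tau^{1/3}$. ∎

## F Proof of Theorem 4

**Upper bound.** By (F5), choose ellipsoids with $\mathcal B_j\subseteq\mathcal E_j\subseteq\sqrt d\,\mathcal B_j$. Given an instance admissible for $(\mathcal E_j)$, divide every offline and online reward by $\sqrt d$ and add independent $\mathcal N(0,1-1/d)$ noise. The result is an instance admissible for $(\mathcal B_j)$, with all parameters divided by $\sqrt d$. A policy run on these rewards has true regret exactly $\sqrt d$ times its simulated regret. The price is therefore at most $\sqrt d$.

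**Lower bound.** It suffices to use two sources, since any others can be given no data. Let $q=\lfloor\min\{K,d\}/2\rfloor$ and $\rho=\sqrt{q/T}$. With $O$ from (F6), take
$$Z_1=Z_2=Z_0,\qquad\mathcal B_1=\rho B_1,\qquad\mathcal B_2=\rho OB_1.$$

The least-squares estimates satisfy $\mathbb E\|\hat\theta_j-\theta_j^\dagger\|_{\mathcal B_j}\le\sqrt d/(\rho T)\le1$. Let $\hat\theta$ minimize $f(\theta)=\max_{j=1,2}\|\theta-\hat\theta_j\|_{\mathcal B_j}$. The triangle inequality gives $\mathbb Ef(\theta_*)\le3$ and
$$\hat\theta-\theta_*\in2f(\theta_*)\,(\mathcal B_1\cap\mathcal B_2).$$
By (F6), $\mathbb E\|\hat\theta-\theta_*\|\le C\rho/\sqrt d$. Playing greedily with respect to $\hat\theta$ therefore has expected regret at most $C\sqrt{qT/d}$.

Now take any ellipsoids $\mathcal E_j\supseteq\mathcal B_j$. Apply (9) with $k=\lfloor3d/4\rfloor+1$. Each $\mathcal E_j$ contains the ball of radius $\rho/2$ in a subspace of dimension greater than $3d/4$. The two subspaces intersect in dimension greater than $d/2\ge q$.

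Let $U$ consist of $q$ orthonormal vectors in this intersection. Apply Lemma 5 with $b=h=1$, $\delta=\rho/4$, $Y=0$ and $\theta_1^\dagger=\theta_2^\dagger=0$. Every resulting instance is admissible for $(\mathcal E_1,\mathcal E_2)$, so their minimax regret is at least $\sqrt{qT}/32$.

Since $qT/d\ge1$, the price is at least $c\sqrt d$. For $K\ge d$ we have $q=\lfloor d/2\rfloor$, which gives the last statement of the theorem. ∎
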